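\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{url}

\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ms}{\mathcal{M}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Counting Proof for Greedy Selection of\\ Non-redundant Visual Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning object parts from image-level labels calls for patches that are
representative without repeating each other. Song, Lee, Jegelka and Darrell
select such patches by greedily maximizing coverage over the independent sets of
a graph with maximum degree $\Delta$. Using edge colorings and matroid
intersections, they prove an approximation factor of $1/(\Delta+2)$, and of
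$1/(\Delta+1)$ when the covered sets are disjoint. We obtain both guarantees from
a one-paragraph induction that uses no outside result and does not examine an
optimal solution. It shows more: the selected patches always cover at least a
$1/(\Delta+1)$ fraction of what all the candidates cover together.
\end{abstract}

\section{Introduction}

A detector trained without bounding boxes has to find its own training regions.
The most discriminative regions tend to be near copies of each other, so a method
that looks for several parts of an object must keep its choices apart.
\citet{song14} do this with a graph whose edges join redundant patches. Their
algorithm repeatedly picks the patch that adds the most coverage and discards the
patches adjacent to it. Their main theoretical result \cite[Lemma~1]{song14} says
that, if the graph has maximum degree $\Delta$, the output achieves at least
$1/(\Delta+2)$ of the optimal coverage, and at least $1/(\Delta+1)$ if distinct
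patches cover disjoint sets.

The proof of this result rests on three theorems. Vizing's theorem
\cite{vizing64} splits the edges into $\Delta+1$ matchings, each of which defines
a partition matroid. A theorem of \citet{fisher78} on matroid intersections then
gives the first factor, and a theorem of \citet{jenkyns76} gives the second. More
direct analyses of greedy algorithms are known, but the usual ones for coverage
still fix an optimal solution and distribute its elements among the greedy steps.

In this note, we instead compare the patches that the algorithm has
\emph{picked} with those that it has \emph{used up}, by either picking or
discarding them. A step uses up at most $\Delta+1$ patches, and none of them is
better than the one picked. The coverage of the used-up patches therefore grows
at most $\Delta+1$ times as fast as that of the picked ones, and in the end every
patch is used up.

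Our contribution is this short proof. It treats the two cases of \cite{song14} at
once, with the better of the two constants, and it measures the output against
the unconstrained maximum.

\subsection{Related work}

\textbf{Greedy algorithms on independence systems.}
For $\Delta\ge1$, the independent sets of a graph with maximum degree $\Delta$
form a $\Delta$-extendible system in the sense of \citet{mestre06}, and hence a
$\Delta$-system (see also \cite[Appendix~C]{angelidakis18}). On such systems the
greedy algorithm has factor $1/\Delta$ for additive objectives
\cite{jenkyns76,korte78} and $1/(\Delta+1)$ for monotone submodular ones
\cite{fisher78}; proofs of the latter appear in \cite{calinescu11,gupta10}. Thus
neither the constant $1/(\Delta+1)$ nor the possibility of avoiding Vizing's
theorem is new. This route verifies an exchange or rank property, uses it to
assign the elements of an optimum to greedy steps, and then bounds the value of
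the union of the two solutions. We use the same consequence of the greedy rule,
that no available element gains more than the chosen one, but need none of these
three stages.

\textbf{Independent sets in graphs.}
The arguments closest to ours concern additive objectives. It is folklore that
picking nodes and deleting their neighbors yields at least $n/(\Delta+1)$ of the
$n$ nodes, because each step removes at most $\Delta+1$. \citet{sakai03} prove
weighted bounds of this kind for degree-sensitive greedy rules. Charging each
node of an optimum to the pick that deleted it is likewise a standard exercise
for weights (e.g.,~\cite{nguyen11}). Our proof is the folklore count with
cardinality replaced by coverage. The point is that this count does not need
additivity, provided one tracks the coverage of the whole removed set. We do not
know a reference for the resulting inequality, although it is elementary enough
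to have been noticed before. \citet{chekuri23} study submodular objectives on
much broader graph classes, using different algorithms.

\section{Approach}

We first recall the selection problem and the algorithm of \cite{song14}, and
then prove the guarantee.

\textbf{Coverage with conflicts.}
Let $\Vs$ be a finite set of patches. Each $b\in\Vs$ covers a subset $\Gamma(b)$
of a finite set $\Us$; in the application, $\Gamma(b)$ consists of those nearest
neighbors of $b$ that lie in positively labeled images. For $S\subseteq\Vs$,
write
\begin{equation}
  \Gamma(S)=\bigcup\nolimits_{b\in S}\Gamma(b), \qquad F(S)=|\Gamma(S)|.
\end{equation}
Redundancy is recorded by a simple graph $\Gs_C$ on $\Vs$ with maximum degree
$\Delta$. We assume nothing about how $\Gamma$ and $\Gs_C$ were built. Let $\Ms$
consist of the subsets of $\Vs$ that contain no two adjacent nodes, and let $S^*$
be an optimal solution of
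\begin{equation}
  \label{eq:problem}
  \max\{F(S) \mid S\in\Ms\}.
\end{equation}

\textbf{Greedy selection.}
Initially $S=\emptyset$ and every patch is \emph{available}. Each step picks an
available patch $b$ with the largest gain $|\Gamma(b)\setminus\Gamma(S)|$,
breaking ties arbitrarily. It adds $b$ to $S$ and makes $b$ and its neighbors in
$\Gs_C$ unavailable. When no patch is available, the algorithm returns $S_g=S$.
No neighbor of a picked patch is picked later, so $S_g\in\Ms$.

\begin{lemma}\label{lem:bound}
  On every instance of Problem~\eqref{eq:problem}, the greedy output satisfies
  \[
    F(S_g)\;\ge\;\frac{F(\Vs)}{\Delta+1}\;\ge\;\frac{F(S^*)}{\Delta+1}.
  \]
  In particular, both guarantees of \cite[Lemma~1]{song14} hold: the factor
  $1/(\Delta+2)$ in general, and the factor $1/(\Delta+1)$ when the sets
  $\Gamma(b)$ are pairwise disjoint.
\end{lemma}
To prove this, we give a name to the set of unavailable patches.
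\begin{definition}[Closed neighborhood]
  For $S\subseteq\Vs$, the set $N[S]$ consists of the nodes in $S$ and all their
  neighbors in $\Gs_C$.
\end{definition}
\begin{proof}\emph{(Lemma~\ref{lem:bound})}
  We show that, throughout the algorithm,
  \begin{equation}
    \label{eq:invariant}
    F(N[S])\;\le\;(\Delta+1)\,F(S).
  \end{equation}
  Both sides start at zero. A step that picks $b$ with gain $g$ raises the right
  side by $(\Delta+1)g$. It adds at most $\Delta+1$ nodes to $N[S]$, namely $b$
  and its available neighbors. With $S$ denoting the set before the step, each
  such node $v$ satisfies
  \begin{equation}
    \label{eq:step}
    |\Gamma(v)\setminus\Gamma(N[S])|\;\le\;|\Gamma(v)\setminus\Gamma(S)|\;\le\;g,
  \end{equation}
  because $S\subseteq N[S]$ and because $v$ was available when $b$ was picked.
  So the left side rises by at most $(\Delta+1)g$, and \eqref{eq:invariant} is
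  preserved. At termination $N[S_g]=\Vs$, which gives
  $(\Delta+1)F(S_g)\ge F(\Vs)\ge F(S^*)$.
\end{proof}

\textbf{Other objectives.}
The proof also applies to any monotone submodular $F$ with $F(\emptyset)=0$, if
the gain of $v$ is taken to be $F(S\cup\{v\})-F(S)$. Submodularity gives the
first inequality in \eqref{eq:step}, and it bounds the joint gain of several
nodes by the sum of their separate gains. Monotonicity gives $g\ge0$ and
$F(\Vs)\ge F(S^*)$.

\section{Examples}

This section is not needed for the proof. It determines the exact worst case of
the algorithm on Problem~\eqref{eq:problem}, for (1) arbitrary and (2) disjoint
sets $\Gamma(b)$. If $\Delta=0$, then $S_g=\Vs$ is optimal, so let $\Delta\ge1$.

\textbf{Overlapping sets.}
Let $\Gs_C$ be a star with center $c$ and leaves $\ell_1,\dots,\ell_\Delta$,
together with an isolated node $z$. Put $\Gamma(c)=\Gamma(z)=\{0\}$ and
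$\Gamma(\ell_i)=\{i\}$. All initial gains equal one, so the algorithm may pick
$c$, after which only $z$ is available. Then $F(S_g)=1$, whereas the feasible set
$\{z,\ell_1,\dots,\ell_\Delta\}$ covers $\Delta+1$ elements. Both inequalities of
Lemma~\ref{lem:bound} are therefore tight.

\textbf{Disjoint sets.}
Removing $z$ leaves an instance with disjoint sets on which picking $c$ gives
$F(S_g)=1$, while $F(\Vs)=\Delta+1$ and $F(S^*)=\Delta$. The bound against
$F(\Vs)$ is still tight. Against $F(S^*)$, the factor $1/(\Delta+1)$ of
\cite{song14} is a guarantee, and the exact worst case is the known value
$1/\Delta$ \cite{jenkyns76,korte78}. For completeness, we recall the standard
argument. With disjoint sets, $F$ is additive and an available node $v$ has gain
$|\Gamma(v)|$. A step that picks $b$ makes at most $\Delta$ members of $S^*$
unavailable: only $b$ if $b\in S^*$, and only neighbors of $b$ otherwise. Each of
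them covers at most $|\Gamma(b)|$ elements. Summing over the steps gives
$F(S^*)\le\Delta F(S_g)$.

\textbf{Conclusion.}
The guarantee for greedy patch selection follows from the single invariant
$F(N[S])\le(\Delta+1)F(S)$, the coverage version of $|N[S]|\le(\Delta+1)|S|$.
Checking it takes only the greedy rule and a union bound, and the constant it
gives is the best possible for this algorithm.

{\small
\begin{thebibliography}{12}

\bibitem[Angelidakis et~al.(2018)]{angelidakis18}
H.~Angelidakis, P.~Awasthi, A.~Blum, V.~Chatziafratis, and C.~Dan.
\newblock Bilu--Linial stability, certified algorithms and the independent set
  problem.
\newblock arXiv:1810.08414, 2018.

\bibitem[Calinescu et~al.(2011)]{calinescu11}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
\newblock Maximizing a monotone submodular function subject to a matroid
  constraint.
\newblock \emph{SIAM J. Computing}, 40(6):1740--1766, 2011.

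\bibitem[Chekuri and Quanrud(2023)]{chekuri23}
C.~Chekuri and K.~Quanrud.
\newblock Independent sets in elimination graphs with a submodular objective.
\newblock arXiv:2307.02022, 2023.

\bibitem[Fisher et~al.(1978)]{fisher78}
M.~Fisher, G.~Nemhauser, and L.~Wolsey.
\newblock An analysis of approximations for maximizing submodular set
  functions---II.
\newblock \emph{Math. Prog. Study}, 8:73--87, 1978.

\bibitem[Gupta et~al.(2010)]{gupta10}
A.~Gupta, A.~Roth, G.~Schoenebeck, and K.~Talwar.
\newblock Constrained non-monotone submodular maximization: Offline and secretary
  algorithms.
\newblock arXiv:1003.1517, 2010.

\bibitem[Jenkyns(1976)]{jenkyns76}
T.~Jenkyns.
\newblock The efficacy of the ``greedy'' algorithm.
\newblock In \emph{Proc. 7th Southeastern Conference on Combinatorics, Graph
  Theory and Computing}, pages 341--350, 1976.

\bibitem[Korte and Hausmann(1978)]{korte78}
B.~Korte and D.~Hausmann.
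\newblock An analysis of the greedy heuristic for independence systems.
\newblock \emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

\bibitem[Mestre(2006)]{mestre06}
J.~Mestre.
\newblock Greedy in approximation algorithms.
\newblock In \emph{ESA}, 2006.

\bibitem[Nguyen(2011)]{nguyen11}
P.~Nguyen.
\newblock COMP360, Assignment~7 solution, Question~1.
\newblock McGill University, 2011.
\newblock \url{https://cs.mcgill.ca/~pnguyen/360W11/a7sol.pdf}.

\bibitem[Sakai et~al.(2003)]{sakai03}
S.~Sakai, M.~Togasaki, and K.~Yamazaki.
\newblock A note on greedy algorithms for the maximum weighted independent set
  problem.
\newblock \emph{Discrete Applied Mathematics}, 126:313--322, 2003.

\bibitem[Song et~al.(2014)]{song14}
H.~O. Song, Y.~J. Lee, S.~Jegelka, and T.~Darrell.
\newblock Weakly-supervised discovery of visual pattern configurations.
\newblock In \emph{NIPS}, 2014. arXiv:1406.6507.

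\bibitem[Vizing(1964)]{vizing64}
V.~Vizing.
\newblock On an estimate of the chromatic class of a $p$-graph.
\newblock \emph{Diskret. Analiz.}, 3:25--30, 1964.

\end{thebibliography}
}

\end{document}
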